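# Sharp Worst-Case Ratios for Two Convex Relaxations of Row-Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-sparse principal component analysis (PCA) seeks $r$ orthonormal directions that use at most $k$ of the $d$ variables, where $r\le k\le d$. Theorem 1 of Wang and Dey (2020) states that their second-order cone relaxation overestimates the optimal value by a factor of at most $(1+\sqrt r)^2$. We show that this statement is true for $r\le19$ and false for every $r\ge20$. The best factor depending only on $r$ is $2$ for $r=1$, $6-2\sqrt2$ for $r=2$, and $3r/2$ for $r\ge3$. For their semidefinite relaxation it is $r+1$. The upper bounds hold for every positive semidefinite covariance matrix and follow from one short argument: stretch the short rows to a common length, then move to a vertex of a polytope. Rank-one examples approach the bounds as $k$ and $d$ grow.

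## 1. Introduction

Let $A\in\mathbb R^{d\times d}$ be a sample covariance matrix, that is, any symmetric positive semidefinite matrix. Fix integers $1\le r\le k\le d$. These assumptions hold throughout. The *row-sparse PCA* problem is

$$
\mathrm{opt}^{\mathcal F}:=\max_{V\in\mathcal F}\operatorname{Tr}(V^\top AV),\qquad
\mathcal F:=\{V\in\mathbb R^{d\times r}: V^\top V=I_r,\ \|V\|_0\le k\},
\tag{SPCA}
$$

where $\|V\|_0$ counts the non-zero rows of $V$. To certify a feasible solution without a statistical model, one needs an upper (dual) bound on $\mathrm{opt}^{\mathcal F}$. Wang and Dey (2020) derive such bounds from a semidefinite relaxation $\mathcal C$ and a second-order cone relaxation $\mathcal C'$ of $\mathcal F$. Both are recalled in Section 2.1.

### 1.1. How much can a relaxation overestimate?

**Definition 1.1** (worst-case ratio)**.** For $\mathcal K\in\{\mathcal C,\mathcal C'\}$, let $\mathrm{opt}^{\mathcal K}:=\max_{V\in\mathcal K}\operatorname{Tr}(V^\top AV)$. The *worst-case ratio* $\rho_r(\mathcal K)$ is the supremum of $\mathrm{opt}^{\mathcal K}/\mathrm{opt}^{\mathcal F}$ over all $d\ge k\ge r$ and all non-zero $A\succeq0$.

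The main theorem of Wang and Dey asserts that, for all $r$,

$$
\mathrm{opt}^{\mathcal F}\le \mathrm{opt}^{\mathcal C'}\le(1+\sqrt r)^2\,\mathrm{opt}^{\mathcal F}. \tag{WD}
$$

**Remark:** *The statement (WD) cannot be proved as printed, because it fails for every $r\ge20$ when $k$ and $d$ are suitably large.* We prove it, with a smaller constant, for every $r\le19$. For the remaining $r$ we prove the best inequality of the same form. The counterexamples depend only on the printed definition of $\mathcal C'$. We have not examined the supplementary proof of (WD).

**Our Contributions:** We determine both ratios:

| | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| $\rho_r(\mathcal C')$ | $2$ | $6-2\sqrt2$ | $3r/2$ |
| $\rho_r(\mathcal C)$ | $2$ | $3$ | $r+1$ |

The complete proof of the upper bounds is Appendix A.1. It uses the Cauchy–Schwarz inequality, the singular value decomposition, and the fact that a convex function on a polytope is maximized at a vertex. No lemma from earlier work on sparse PCA is needed.

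### 1.2. Literature Review

The closest results fall into three categories.

The first category bounds convex relaxations of sparse PCA. For $r=1$, Dey, Mazumder and Wang (2018) prove the ratio $(1+\sqrt{k/(k+1)})^2$ by refining a standard block argument. That argument sorts the coordinates, cuts them into blocks of size $k$, bounds each block by its predecessor, and adds the bounds. Dey, Molinaro and Wang (2020), in the extended version of Wang and Dey (2020), state for their second-order cone relaxation a containment in $2\sqrt r\operatorname{conv}(\mathcal F)$. This corresponds to a ratio of $4r$ for the objective, and we correct only the conference statement (WD). They also obtain the ratio $O(\log r)$ for stronger relaxations, which we do not treat.

The second category concerns the convex hull of sparse unit vectors. Argyriou, Foygel and Srebro (2012, Proposition 3.1) show that the $k$-support norm is at most $\sqrt2\max\{\|x\|_2,\|x\|_1/\sqrt k\}$, and that $\sqrt2$ is asymptotically optimal. The case $r=1$ of our table is therefore theirs. Our lower-bound construction adapts their example, a spike followed by $k^2$ small equal entries.

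The third category writes a dense object as an average of sparse ones. Cai and Zhang (2014) and Xu and Xu (2013) do so for vectors with bounded $\ell_1$ and $\ell_\infty$ norms, and Ranjan and Vidyasagar (2016) give a group version. Keeping large entries and raising the surviving small ones to a common threshold is a familiar device in unbiased sampling; see Barnes et al. (2024). Dey, Molinaro and Wang also use capped row-sampling probabilities, together with concentration inequalities. We borrow this device. What we add is the observation that it bounds the *squared operator norm* at every vertex, and that the resulting constants are exact for $\mathcal C$ and $\mathcal C'$.

### 1.3. Organization

Section 2.1 states the upper bounds, Section 2.2 shows that they cannot be improved, and Section 2.3 applies them to the convex integer program of Wang and Dey. Section 3 gives a counterexample to (WD) that can be checked by hand. The proofs are in the Appendix.

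### 1.4. Notations

Let $[n]:=\{1,\dots,n\}$, and let $\mathbf 1_n$ be the all-ones vector in $\mathbb R^n$. A matrix $V\in\mathbb R^{d\times r}$ has columns $v_1,\dots,v_r$ and rows $[V]_1,\dots,[V]_d$. Its largest singular value is $\|V\|_{\rm op}$, and $\|V\|_{2,1}:=\sum_j\|[V]_j\|_2$. We write $f(V):=\operatorname{Tr}(V^\top AV)$, which is convex because $A\succeq0$.

## 2. Main Theoretical Results

### 2.1. Guarantees for the Convex Relaxations

The two relaxations are

$$
\mathcal C:=\left\{V:\ \begin{array}{l}V^\top V\preceq I_r,\\ \|v_i\|_1\le\sqrt k\quad\forall i\in[r],\\ \|V\|_{2,1}\le\sqrt{rk}\end{array}\right\},
\qquad
\mathcal C':=\left\{V:\ \begin{array}{l}\|v_i\|_2^2\le1\quad\forall i\in[r],\\ \|v_i\pm v_l\|_2^2\le2\quad\forall i\ne l,\\ \|V\|_{2,1}\le\sqrt{rk},\\ \|[V]_j\|_2\le1\quad\forall j\in[d]\end{array}\right\}.
$$

In $\mathcal C$ we have dropped some stray indices from the printed definition. One inequality controls both sets.

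**Proposition 2.1.** Every $V\in\mathbb R^{d\times r}$ satisfies

$$
f(V)\le\Big(\|V\|_{\rm op}^2+\frac1k\|V\|_{2,1}^2\Big)\,\mathrm{opt}^{\mathcal F}.
$$

On both relaxations the second term in parentheses is at most $r$. On $\mathcal C$ the first term is at most $1$. To bound it on $\mathcal C'$, set

$$
\beta_r:=\max\Big\{\frac r2,\ 1+(r-1)(\sqrt2-1)^2\Big\}.
$$

Thus $\beta_1=1$, $\beta_2=4-2\sqrt2$, and $\beta_r=r/2$ for $r\ge3$.

**Proposition 2.2.** If $V\in\mathcal C'$, then $\|V\|_{\rm op}^2\le\beta_r$.

These two propositions give the corrected form of (WD).

**Theorem 1.** For all $1\le r\le k\le d$ and $A\succeq0$,

$$
\mathrm{opt}^{\mathcal F}\le\mathrm{opt}^{\mathcal C'}\le(r+\beta_r)\,\mathrm{opt}^{\mathcal F},
\qquad
\mathrm{opt}^{\mathcal F}\le\mathrm{opt}^{\mathcal C}\le(r+1)\,\mathrm{opt}^{\mathcal F}.
$$

Since $r+1<(1+\sqrt r)^2$, the semidefinite guarantee of Wang and Dey (their Corollary 2.3) holds for every $r$.

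**Remark:** Applied to rows, the block argument yields the factor $(\|V\|_{\rm op}+\|V\|_{2,1}/\sqrt k)^2$. On $\mathcal C'$ this gives $(\sqrt{\beta_r}+\sqrt r)^2$, which is too large for (WD) whenever $r\ge2$. The proof of Proposition 2.1 needs no ordering of the rows, no blocks and no summation over blocks. It produces a single sparse matrix, and the cross term of the square never appears.

### 2.2. Tightness of the Guarantees

**Theorem 2.** Let $k\ge r$ and $d\ge r+k^2$. There is a rank-one $A\succeq0$ with

$$
\mathrm{opt}^{\mathcal C'}\ge\frac{r+\beta_r}{(1+\sqrt{r/k})^2}\,\mathrm{opt}^{\mathcal F},
$$

and there is a rank-one $A\succeq0$ with

$$
\mathrm{opt}^{\mathcal C}\ge\frac{r+1}{(1+\sqrt{r/k})^2}\,\mathrm{opt}^{\mathcal F}.
$$

**Corollary 2.1.** We have $\rho_r(\mathcal C')=r+\beta_r$ and $\rho_r(\mathcal C)=r+1$. In particular, (WD) holds for all $d\ge k\ge r$ and all $A\succeq0$ if and only if $r\le19$.

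### 2.3. Upper (Dual) Bounds from the Integer Program

Let $A=\sum_j\lambda_j\phi_j\phi_j^\top$ with orthonormal eigenvectors $\phi_j$. Let $\theta_j$ be the Euclidean norm of the $k$ entries of $\phi_j$ that are largest in absolute value. Fix an integer $N\ge1$, and let $\psi_j$ be the piecewise linear interpolant of $t\mapsto t^2$ at the points $\ell\theta_j/N$, $\ell=-N,\dots,N$. With these equally spaced breakpoints, the integer program of Wang and Dey has value

$$
\mathrm{ub}^{\mathcal C'}:=\max\Big\{\sum_{j=1}^d\lambda_j\sum_{i=1}^r\psi_j(\phi_j^\top v_i):\ V\in\mathcal C',\ |\phi_j^\top v_i|\le\theta_j\ \ \forall j,i\Big\}.
$$

**Proposition 2.3.** $\displaystyle\mathrm{opt}^{\mathcal F}\le\mathrm{ub}^{\mathcal C'}\le(r+\beta_r)\,\mathrm{opt}^{\mathcal F}+\sum_{j=1}^d\frac{r\lambda_j\theta_j^2}{4N^2}$.

For $r\le19$ this implies their affine guarantee (their Proposition 2.4). For $r\ge20$ we neither prove nor refute that guarantee, because the constraints $|\phi_j^\top v_i|\le\theta_j$ can exclude our examples.

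## 3. A Numerical Counterexample

**Instance:** Take $r=100$, $k=2500$ and $d=21200$. Set

$$
a=\big(5\cdot\mathbf 1_{40},\ \mathbf 1_{21160}\big),\qquad
y=\big(\mathbf 1_{40},\ \tfrac1{46}\mathbf 1_{21160}\big),\qquad
A=aa^\top,\qquad V=\tfrac1{10}\,y\,\mathbf 1_{100}^\top .
$$

**Feasibility:** We have $\|y\|_2^2=40+10=50$ and $\|y\|_1=40+460=500=\sqrt{rk}$. All columns of $V$ equal $y/10$, so

$$
\|v_i\|_2^2=\tfrac12,\qquad\|v_i+v_l\|_2^2=2,\qquad v_i-v_l=0.
$$

Row $j$ has length $y_j\le1$, and these lengths sum to $\sqrt{rk}$. Hence $V\in\mathcal C'$. Also $\|v_i\|_1=50=\sqrt k$, so adding the column constraints of $\mathcal C$ would not remove this point.

**Objective Values:** We have $f(V)=(a^\top y)^2=660^2=435600$. If $Q\in\mathcal F$ is supported on a set $S$ of $k$ rows, then

$$
f(Q)=\|Q^\top a\|_2^2\le\sum_{j\in S}a_j^2\le40\cdot25+2460=3460.
$$

Therefore

$$
(1+\sqrt r)^2\,\mathrm{opt}^{\mathcal F}\le121\cdot3460=418660<435600\le\mathrm{opt}^{\mathcal C'}.
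$$

## 4. Conclusion

A single rounding step gives the exact worst-case ratio of both relaxations as a function of $r$. It proves (WD) for $r\le19$. For $r\ge20$ the constant must be replaced by $3r/2$, because the pairwise cone constraints allow $\|V\|_{\rm op}^2$ to be as large as $r/2$. The validity of the relaxations as upper bounds is unaffected.

## References

Argyriou, A., Foygel, R., and Srebro, N. Sparse prediction with the $k$-support norm. arXiv:1204.5043, 2012.

Barnes, L., Cameron, S., Chow, T., Cohen, E., Frankston, K., Howard, B., Kochman, F., Scheinerman, D., and VanderKam, J. Efficient unbiased sparsification. arXiv:2402.14925, 2024.

Cai, T. T. and Zhang, A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60(1), 2014. arXiv:1306.1154.

Dey, S. S., Mazumder, R., and Wang, G. Using $\ell_1$-relaxation and integer programming to obtain dual bounds for sparse PCA. arXiv:1810.09062, 2018.

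Dey, S. S., Molinaro, M., and Wang, G. Solving sparse principal component analysis with global support. arXiv:2010.11152, 2020 (revised version, Theorems 1–4).

Ranjan, S. and Vidyasagar, M. Tight performance bounds for compressed sensing with conventional and group sparsity. arXiv:1606.05889, 2016.

Wang, G. and Dey, S. Upper bounds for model-free row-sparse principal component analysis. *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119:9868–9875, 2020.

Xu, G. and Xu, Z. On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals. arXiv:1305.6021, 2013.

## Appendix

### A.1. Proofs for Section 2.1

**Proof of Proposition 2.1.** Assume $V\ne0$ and put $\tau:=\|V\|_{2,1}/k$. Obtain $U$ from $V$ by stretching every non-zero row shorter than $\tau$ to length $\tau$. Then $V=\operatorname{diag}(p)\,U$ with $p_j:=\min\{1,\|[V]_j\|_2/\tau\}$, and $p$ lies in

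$$
P:=\Big\{z\in[0,1]^d:\ \sum_jz_j\le k\Big\}.
$$

The vertices of $P$ are $0/1$ vectors. Indeed, a vertex with a fractional coordinate would have exactly one such coordinate and coordinate sum $k$, which is impossible for integer $k$.

The convex function $z\mapsto f(\operatorname{diag}(z)U)$ attains its maximum over $P$ at a vertex $z$. So $W:=\operatorname{diag}(z)U$ satisfies $f(V)\le f(W)$ and has at most $k$ non-zero rows. Each of them either equals the corresponding row of $V$ or has length $\tau$. Summing over rows gives $\|Wx\|_2^2\le\|Vx\|_2^2+k\tau^2$ for every unit vector $x$, so

$$
\|W\|_{\rm op}^2\le\|V\|_{\rm op}^2+\frac1k\|V\|_{2,1}^2 .
$$

Finally, take a thin singular value decomposition of a $k\times r$ submatrix containing all non-zero rows of $W$, and pad the left factor with zero rows. This gives $W=Q\operatorname{diag}(\sigma)R^\top$ with $Q\in\mathcal F$ and $R$ orthogonal. Since $A\succeq0$,

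$$
f(W)=\sum_{i=1}^r\sigma_i^2\,q_i^\top Aq_i\le\|W\|_{\rm op}^2\,f(Q)\le\|W\|_{\rm op}^2\,\mathrm{opt}^{\mathcal F}.\qquad\square
$$

**Proof of Proposition 2.2.** Let $u\in\mathbb R^d$ be a unit vector and $b:=V^\top u$. We must show $\|b\|_2^2\le\beta_r$. By Cauchy–Schwarz, $|b_i|\le1$, and for $i\ne l$,

$$
|b_i|+|b_l|=\max_\pm|u^\top(v_i\pm v_l)|\le\sqrt2.
$$

Let $t:=\max_i|b_i|$. If $t\le1/\sqrt2$, then $\|b\|_2^2\le r/2$. Otherwise $\|b\|_2^2\le t^2+(r-1)(\sqrt2-t)^2$. This expression is convex in $t\in[1/\sqrt2,1]$, and its values at the two endpoints are the two terms defining $\beta_r$. $\square$

**Proof of Theorem 1.** Let $V\in\mathcal F$. Orthonormality gives $V^\top V=I_r$, $\|v_i\|_2=1$, $\|v_i\pm v_l\|_2^2=2$ and $\|[V]_j\|_2\le\|V\|_{\rm op}=1$. Cauchy–Schwarz over the at most $k$ non-zero rows gives $\|v_i\|_1\le\sqrt k$ and $\|V\|_{2,1}\le\sqrt{rk}$. Hence $\mathcal F\subseteq\mathcal C\cap\mathcal C'$, which proves both lower bounds.

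For the upper bounds, apply Proposition 2.1. We have $\|V\|_{2,1}^2/k\le r$ on both sets, $\|V\|_{\rm op}^2\le1$ on $\mathcal C$, and $\|V\|_{\rm op}^2\le\beta_r$ on $\mathcal C'$ by Proposition 2.2. $\square$

### A.2. Proofs for Section 2.2

**Proof of Theorem 2.** Choose $b\in\mathbb R^r$ as follows and put $\beta:=\|b\|_2^2$.

- For $\mathcal C'$, take $b=1$ if $r=1$, $b=(1,\sqrt2-1)$ if $r=2$, and $b=\mathbf 1_r/\sqrt2$ if $r\ge3$. Then $\beta=\beta_r$, $|b_i|\le1$, and $|b_i|+|b_l|\le\sqrt2$ for $i\ne l$.
- For $\mathcal C$, take $b=\mathbf 1_r/\sqrt r$. Then $\beta=1$.

In all cases $1\le\beta\le r$. Set $h:=\sqrt{\beta/r}\le1$ and $\delta:=\sqrt{r/k}\le1$, and define vectors in $\mathbb R^d$ by

$$
a:=\big(h\mathbf 1_r,\ \delta\mathbf 1_{k^2},\ 0\big),\qquad
y:=\big(h\mathbf 1_r,\ \tfrac\delta k\mathbf 1_{k^2},\ 0\big).
$$

The entries of $y$ lie in $[0,1]$, and

$$
a^\top y=\beta+r,\qquad
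\|y\|_1\le r+\sqrt{rk}=(1+\delta)\sqrt{rk},\qquad
\|y\|_2^2=\beta+\delta^2\le(1+\delta)^2\beta .
$$

Let $x:=y/((1+\delta)\sqrt\beta)$ and $V:=xb^\top$. Then $\|x\|_2\le1$. Row $j$ of $V$ has length $y_j/(1+\delta)\le1$, so $\|V\|_{2,1}\le\sqrt{rk}$.

For the first choice of $b$, we have $\|v_i\|_2\le|b_i|\le1$ and $\|v_i\pm v_l\|_2\le|b_i|+|b_l|\le\sqrt2$, so $V\in\mathcal C'$. For the second choice, $\|V\|_{\rm op}=\|x\|_2\le1$ and $\|v_i\|_1=\|V\|_{2,1}/\sqrt r\le\sqrt k$, so $V\in\mathcal C$.

Now let $A:=aa^\top$. Then

$$
f(V)=(a^\top x)^2\beta=\frac{(r+\beta)^2}{(1+\delta)^2}.
$$

If $Q\in\mathcal F$ is supported on a set $S$ of $k$ rows, then

$$
f(Q)=\|Q^\top a\|_2^2\le\sum_{j\in S}a_j^2\le rh^2+k\delta^2=\beta+r .
$$

Hence $f(V)\ge(r+\beta)(1+\delta)^{-2}\,\mathrm{opt}^{\mathcal F}$. $\square$

**Proof of Corollary 2.1.** Let $k\to\infty$ in Theorem 2 and compare with Theorem 1. This gives both ratios. Consequently, (WD) holds for all instances with a given $r$ exactly when $\beta_r\le1+2\sqrt r$. This is true for $r\le2$, where $\beta_r<2$. For $r\ge3$ it reads $(\sqrt r-2)^2\le6$, that is, $r\le10+4\sqrt6$. Since $19<10+4\sqrt6<20$, the claim follows. $\square$

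### A.3. Proof for Section 2.3

**Proof of Proposition 2.3.** For $t$ between consecutive breakpoints $\gamma<\gamma'$,

$$
\psi_j(t)-t^2=(t-\gamma)(\gamma'-t)\in\Big[0,\ \frac{\theta_j^2}{4N^2}\Big].
$$

Moreover, $f(V)=\sum_j\lambda_j\sum_i(\phi_j^\top v_i)^2$ with $\lambda_j\ge0$. So at every feasible $V$, the objective of the integer program lies between $f(V)$ and $f(V)+\sum_jr\lambda_j\theta_j^2/(4N^2)$.

Every $V\in\mathcal F$ is feasible, because its columns are $k$-sparse unit vectors and hence $|\phi_j^\top v_i|\le\theta_j$. This proves the lower bound. Every feasible $V$ lies in $\mathcal C'$, so Theorem 1 proves the upper bound. $\square$
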